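\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\ten}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\mA}{\ten{A}}\newcommand{\mD}{\ten{D}}\newcommand{\mE}{\ten{E}}
\newcommand{\mG}{\ten{G}}\newcommand{\mH}{\ten{H}}\newcommand{\mI}{\ten{I}}
\newcommand{\mJ}{\ten{J}}\newcommand{\mK}{\ten{K}}\newcommand{\mL}{\ten{L}}
\newcommand{\mP}{\ten{P}}\newcommand{\mQ}{\ten{Q}}\newcommand{\mR}{\ten{R}}
\newcommand{\mS}{\ten{S}}\newcommand{\mW}{\ten{W}}\newcommand{\mX}{\ten{X}}
\newcommand{\mY}{\ten{Y}}\newcommand{\mZ}{\ten{Z}}
\newcommand{\bbox}{\mathbb{B}}
\newcommand{\nrm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
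\newcommand{\rc}{\mathrm{rc}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\ranka}{\mathrm{rank}_{\mathrm{a}}}
\newcommand{\tc}{\mathrm{H}}
\newcommand{\nmin}{n_{\min}}

\title{First-Order Methods for Robust Matrix and Tensor PCA from a Cold Start: Low-Rank Iterates and Linear Rates Independent of the Matrix Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the convex relaxation of robust principal component analysis with the tensor nuclear norm, for tensors of any order and in particular for matrices. Garber and Kaplan showed that the extragradient method needs only low-rank SVDs on such problems, provided that strict complementarity holds and the method starts near a solution. We show that neither provision is needed in the standard statistical model. Let the ground truth be $\mu$-incoherent, with tubal rank $r$ and $N$ frontal slices of size $n_1\times n_2$. Let any constant fraction below $1/2$ of its entries be corrupted, at random locations, with fixed signs and arbitrary magnitudes. For a suitable regularization weight, the following hold with high probability:
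\begin{itemize}
\item Started from zero, a restarted extragradient method only computes t-SVDs of average rank $O(\mu r)$. For constant $\mu r$, every iteration takes nearly linear time.
\item The method recovers the ground truth to relative error $\varepsilon$ in $O((\mu r)^2N\log(1/\varepsilon))$ iterations. This number does not depend on $n_1$, $n_2$, the singular values, or the size of the outliers.
\item The alternating direction method of multipliers with a geometrically increasing penalty, the usual solver for this problem, has the same two properties with $O((\mu r)^4N^2\log(1/\varepsilon))$ iterations.
\end{itemize}
The Euclidean conditioning of the problem deteriorates with $n_1$ and $n_2$, so such rates do not follow from a standard error bound. Our main tool is a monotonicity inequality for a single row of a nuclear norm subgradient. It shows that the errors of both methods stay spread over the rows and columns, without sample splitting or incoherence constraints.
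\end{abstract}

\section{Introduction}

In robust principal component analysis (PCA) one observes $\mD=\mL+\mS$, where $\mL$ has low rank and $\mS$ consists of outliers, and wishes to recover $\mL$. Cand\`es, Li, Ma and Wright \cite{CLMW} proved that a convex program does so exactly, even when the rank is nearly proportional to the dimension and a constant fraction of the entries is corrupted. Lu et al.\ \cite{Lu} extended this to third-order tensors using the tensor nuclear norm (TNN) $\nrm{\cdot}_*$. If only the entries in a set $\Omega$ are observed, the program reads
\begin{align}\label{eq:main}
\min_{\mX\in\mathbb{R}^{n_1\times\cdots\times n_d}}\ F(\mX):=\nrm{\mX}_*+\lambda\sum_{a\in\Omega}|\mD_a-\mX_a|.
\end{align}
We write $N=n_3\cdots n_d$, so that $N=1$ is the matrix case.

An iteration of a proximal method for Problem \eqref{eq:main} requires $N$ matrix SVDs. In the worst case these have full rank, and general bounds on the number of iterations grow with the dimension. Practice is much better. Already \cite{CLMW} reported that the iterates of the alternating direction method of multipliers (ADMM) tend to keep low rank, and that the number of iterations hardly changes with the dimension. Implementations usually increase the penalty geometrically \cite{LCM,Lu}, although unbounded geometric growth is outside the convergence theory of \cite{LCM}.

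Garber and Kaplan \cite{GK}, extending their work on matrices \cite{GK21}, gave a conditional explanation of the low rank. They considered minimization over a TNN ball and proved that, near a saddle point satisfying \textit{strict complementarity} (SC), the extragradient method needs only low-rank SVDs. For robust PCA this leaves three gaps: SC is assumed, a warm start is required, and the rate is $O(1/T)$. Yet in their robust PCA experiments the projections had low rank from the first iteration, although the relative error of the initialization exceeded one.

The goal of this work is to close these gaps for Problem \eqref{eq:main}, using only statistical assumptions of the kind that make the relaxation exact. Let $\mL$ be $\mu$-incoherent with tubal rank $r$. Our contributions are the following.
\begin{itemize}
\item We prove that Problem \eqref{eq:main} is exact and sharp for a weight $\lambda$ as small as $O(\sqrt{\mu r/(n_1n_2N)})$. The outlier rate may be any constant below $1/2$, or below $1$ if the signs are symmetric, and entries may be missing. As a consequence, an averaged form of generalized SC holds for the ball-constrained problem of \cite{GK} at every radius below $\nrm{\mL}_*$. See Section \ref{sec:sharp}.
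\item We prove that sharpness also holds \textit{separately in each row and column}, up to a term that depends only on the global error. This is the main new idea. See Section \ref{sec:row}.
\item We deduce that the restarted extragradient method, and ADMM with a geometrically increasing penalty, converge linearly from zero at rates independent of $n_1$ and $n_2$. All their proximal steps have average rank $O(\mu r)$. To the best of our knowledge these statements are new even for matrices. See Section \ref{sec:alg}.
\item We observe that low \textit{average} rank suffices to make a proximal step cheap, which was doubted in \cite[Section 2.2]{GK}. See Section \ref{sec:cost}.
\end{itemize}

Table \ref{tab} summarizes the results. For matrices, the extragradient method solves the convex program in total time $O(n_1n_2(\mu r)^3\log(1/\varepsilon))$, in the cost model of \cite{GK}.

\begin{table}[h]\renewcommand{\arraystretch}{1.3}
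\centering\footnotesize
\begin{tabular}{|l|c|c|c|c|}\hline
method & assumes SC & start & SVD rank & iterations\\ \hline
extragradient \cite{GK} & yes & warm & tubal rank $r$ & $1/\varepsilon$\\ \hline
Algorithm \ref{alg:EG} & no & zero & average rank $\mu r$ & $\min\{(\mu r)^2N,\sqrt{\mu rnN}\}\log(1/\varepsilon)$\\ \hline
Algorithm \ref{alg:ADMM} & no & zero & average rank $\mu r$ & $\min\{(\mu r)^4N^2,\mu rnN\}\log(1/\varepsilon)$\\ \hline
\end{tabular}
\caption{Guarantees for robust PCA at a constant outlier rate, with $n=\max\{n_1,n_2\}$. The first line applies to general saddle-point problems over a TNN ball; it measures the error in function value and omits problem-dependent factors. The other lines measure the relative Frobenius distance to $\mL$ and omit constants.}\label{tab}
\end{table}

The results have two main limitations. First, our weight $\lambda$ is smaller than the customary $1/\sqrt{nN}$, and the rank bound is a multiple of $\mu r$ rather than the value $r$ seen in experiments. Second, the iteration count is polynomial in $\mu r$ and $N$. Thus for small $\mu r$ each iteration takes nearly linear time for every $N$, but the total time is nearly linear only when $N$ is small as well.

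\subsection{Additional related work}

Fast nonconvex methods for robust PCA \cite{Net,Yi} allow adversarial outlier locations, but only an $O(1/(\mu r))$ fraction in each row and column. Tensor counterparts appear in \cite{Qiu,CHQW}. For the factorized $\ell_1$ formulation, \cite{GLM} studies optimality of the ground truth and \cite{CLL} studies global convergence in the rank-one symmetric case. Sampling schemes \cite{MTJ,RA} handle random outliers quickly by calling a convex solver on submatrices. They do not describe the behavior of the solver itself, which is our subject.

Exact recovery with dense symmetric outliers and with erasures is known \cite{Gan,CJSC}. We need a quantitative version for small $\lambda$. We prove it by symmetrization and contraction, a standard route for Lipschitz losses (see, e.g., \cite{EG}), instead of constructing a dual certificate. For convex formulations, \cite{ANW} proves linear convergence for matrix decomposition up to a nonzero statistical tolerance. Dimension-independent conditioning is proved in \cite{DW} under restricted isometry properties, which the entrywise $\ell_1$ loss lacks.

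Several of our ingredients are borrowed. Bounding a rank by counting large singular values of a subgradient is used by McRae \cite{McRae} for the matrix LASSO. Obtaining linear rates from sharpness by geometric step sizes \cite{Gof} or restarts \cite{AHLL} is classical, as are the basic inequalities for the extragradient method \cite{Nem} and ADMM \cite{Boyd}. That iterates can stay incoherent by themselves was shown for nonconvex gradient descent in \cite{MWCC} through leave-one-out sequences. Our argument for this is deterministic and uses no auxiliary sequences.

\subsection{Organization}
Section \ref{sec:prelim} recalls the tensor algebra, Section \ref{sec:geometry} studies the objective, and Section \ref{sec:alg} treats the algorithms. The main theorems are followed by proof sketches. Complete proofs of all statements are in the appendix.

\subsection{Notation}
We set $m=n_1n_2N$, $n=\max\{n_1,n_2\}$ and $\nmin=\min\{n_1,n_2\}$. The letter $a$ indexes entries. The norms $\nrm{\cdot}_1,\nrm{\cdot}_F,\nrm{\cdot}_\infty$ and the inner product are entrywise; for complex arrays we take the real part of the Hermitian inner product. The conjugate transpose is $X^\tc$, and $\nrm{\cdot}$ is the Euclidean norm of a vector. The $i$th \textit{row} of a tensor is the $1\times n_2\times\cdots\times n_d$ tensor $\mX^{[i]}=\mX(i,:,\ldots,:)$. \textit{Columns} are obtained by fixing the second index. We measure how concentrated a tensor is by the norm
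\[
\nrm{\mX}_\rc:=\max\Big\{\sqrt{n_1}\max_i\nrm{\mX^{[i]}}_F,\ \sqrt{n_2}\max_j\nrm{\mX(:,j,:,\ldots,:)}_F\Big\},
\]
which satisfies $\nrm{\mX}_F\le\nrm{\mX}_\rc\le\sqrt n\nrm{\mX}_F$. The letter $C$ denotes an absolute constant that may change between occurrences; $c_0,C_1,C_2$ are fixed absolute constants.

\section{Tensor Preliminaries}\label{sec:prelim}

\subsection{The tensor nuclear norm}
We recall facts from \cite{KM,Lu}, established for arbitrary order in \cite[Section 2]{GK}. Let $\bar X^{(1)},\ldots,\bar X^{(N)}\in\mathbb{C}^{n_1\times n_2}$ be the frontal slices of the unnormalized discrete Fourier transform of $\mX$ along modes $3,\ldots,d$. We call them the \textit{slices} of $\mX$. A tensor is real exactly when its slices at opposite frequencies are conjugate. The t-product $\mX*\mY$ has slices $\bar X^{(k)}\bar Y^{(k)}$, and the identity $\mI$ has identity slices. We have
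\begin{align*}
\ip{\mX}{\mY}&=\frac1N\sum_k\ip{\bar X^{(k)}}{\bar Y^{(k)}}, &
\nrm{\mX}_*&=\frac1N\sum_k\nrm{\bar X^{(k)}}_*,\\
\nrm{\mX}_2&=\max_k\nrm{\bar X^{(k)}}_2, &
\ranka(\mX)&=\frac1N\sum_k\mathrm{rank}(\bar X^{(k)}).
\end{align*}
The last quantity is the \textit{average rank}; the \textit{tubal rank} is the largest rank of a slice. The TNN is dual to the spectral norm $\nrm{\cdot}_2$, and
\[
\nrm{\mX}_2\le\sqrt N\nrm{\mX}_F,\qquad \nrm{\mX}_F\le\sqrt N\nrm{\mX}_*.
\]
A real tensor $\mG$ belongs to $\partial\nrm{\mX}_*$ exactly when $\bar G^{(k)}\in\partial\nrm{\bar X^{(k)}}_*$ for all $k$. For a matrix with compact SVD $X=U\Sigma V^\tc$, the subgradients are the matrices $UV^\tc+W$ with $U^\tc W=0$, $WV=0$ and $\nrm{W}_2\le1$.

\subsection{Complexity of the proximal step}\label{sec:cost}
Let $\prox_\nu(\mA)$ be the minimizer of $\nu\nrm{\mX}_*+\frac12\nrm{\mX-\mA}_F^2$. It is obtained by replacing every singular value $\sigma$ of every slice of $\mA$ by $\max\{\sigma-\nu,0\}$. As in \cite[Section 2.2]{GK}, we treat SVDs as exact and charge $O(n_1n_2s)$ time for the leading $s$ singular triplets of a slice.

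\begin{lemma}\label{lem:cost}
Let $\mX=\prox_\nu(\mA)$ and $\mG=(\mA-\mX)/\nu$. Then $\mG\in\partial\nrm{\mX}_*$ and $\ranka(\mX)\le\nrm{\mG}_F^2$. Moreover, $\mX$ can be computed in time $O(m(1+\log N+\ranka(\mX)))$, without knowing the rank of any slice in advance.
\end{lemma}

\section{Sharpness and Strict Complementarity}\label{sec:geometry}

\subsection{The model}
Let $\mL$ be a fixed real tensor whose slices have compact SVDs $U_k\Sigma_kV_k^\tc$. Let $\mP,\mQ,\mJ$ be the real tensors with slices $U_kU_k^\tc$, $V_kV_k^\tc$ and $U_kV_k^\tc$, respectively. Write $\mH^\perp=(\mI-\mP)*\mH*(\mI-\mQ)$.

\begin{assumption}[incoherence]\label{as:inc}
For some $\mu,r\ge1$, the tubal rank of $\mL$ is at most $r$, and for all $i,j,k$,
\[
\nrm{U_k^\tc e_i}^2\le\frac{\mu r}{n_1},\qquad \nrm{V_k^\tc e_j}^2\le\frac{\mu r}{n_2},\qquad \nrm{\mJ}_\infty\le\sqrt{\frac{\mu r}{m}}.
\]
\end{assumption}

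For $N=1$ these are the conditions of \cite{CLMW}. For tensors, \cite{Lu} averages the first two over $k$; see Remark \ref{rem:avg}.

Set $\mD=0$ outside $\Omega$ and let $\mS=\mD-\mL$. The \textit{type} of an entry $a$ is \textit{missing} if $a\notin\Omega$. Otherwise it is \textit{clean}, \textit{positive} or \textit{negative}, according to whether $\mS_a$ is zero, positive or negative.

\begin{assumption}[outliers and missing entries]\label{as:out}
The types of the entries are independent, and for some $\gamma\in(0,1]$ every entry satisfies
\[
\Pr(\textnormal{clean})-|\Pr(\textnormal{positive})-\Pr(\textnormal{negative})|\ge\gamma.
\]
\end{assumption}

The magnitudes of the outliers are unrestricted and may depend on all the types. If entries are observed at rate $p$ and corrupted at rate $\rho$, then $\gamma=p(1-2\rho)$ is valid for any pattern of signs fixed in advance, and $\gamma=p(1-\rho)$ is valid for symmetric signs. Tensor completion is the case $\rho=0$.

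Throughout, we choose the weight as
\begin{align}\label{eq:Lambda}
\lambda=\frac{\Lambda}{\sqrt m},\qquad\text{where}\qquad \frac{4\sqrt{\mu r}}{\gamma}\le\Lambda\le c_0\sqrt{\frac{\nmin}{\log m}}.
\end{align}
Such a $\Lambda$ exists whenever $\mu r\log m\le c_0^2\gamma^2\nmin/16$, so the rank may be nearly proportional to the dimension. The bounds quoted in the introduction use the smallest $\Lambda$ and constant $\gamma$. Note that $\Lambda\ge4$.

Define
\[
\bbox=\{\mY:\nrm{\mY}_\infty\le\lambda,\ \mY_a=0\text{ for }a\notin\Omega\},\qquad \psi(\mE)=\max_{\mY\in\bbox}\ip{\mY}{\mE}=\lambda\sum_{a\in\Omega}|\mE_a|,
\]
so that $F(\mX)=\nrm{\mX}_*+\psi(\mD-\mX)$. Let $\psi_i$ be the part of this sum in row $i$, and put
\[
\ell:=\Lambda/\sqrt{n_1}=\lambda\sqrt{n_2N}.
\]
Every $\mY\in\bbox$ has $\nrm{\mY}_F\le\Lambda$ and $\nrm{\mY^{[i]}}_F\le\ell$. Hence $\psi$ is $\Lambda$-Lipschitz and $\psi_i$ is $\ell$-Lipschitz. Tensor transposition permutes the entries, exchanges rows with columns and preserves the assumptions, so each statement about rows has a counterpart for columns.

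Randomness is used only in the following lemma.

\begin{lemma}\label{lem:prob}
There are absolute constants $c_0,C_1>0$ such that, under Assumptions \ref{as:inc} and \ref{as:out} and the choice \eqref{eq:Lambda}, the following holds with probability at least $1-m^{-10}$. For all tensors $\mH$, all $i$ and all row tensors $h$,
\begin{align}
\psi(\mS-\mH)-\psi(\mS)&\ge\tfrac34\gamma\lambda\nrm{\mH}_1-\tfrac12\nrm{\mH^\perp}_*,\label{eq:A}\\
\psi_i(\mS^{[i]}-h)-\psi_i(\mS^{[i]})&\ge\tfrac34\gamma\lambda\nrm{h}_1-C_1\ell\nrm{h*(\mI-\mQ)}_*,\label{eq:B}
\end{align}
and the counterpart of \eqref{eq:B} holds for all columns.
\end{lemma}

From now on, \textit{the hypotheses of Lemma \ref{lem:prob} are in force and we work on its event}.

\subsection{Sharpness and generalized strict complementarity}\label{sec:sharp}

\begin{theorem}[sharpness]\label{thm:sharp}
The tensor $\mL$ is the unique solution of Problem \eqref{eq:main}, and for every $\mH$,
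\begin{align}
F(\mL+\mH)-F(\mL)&\ge\tfrac12\gamma\lambda\nrm{\mH}_1+\tfrac12\nrm{\mH^\perp}_*,\label{eq:sharp}\\
\nrm{\mH}_F^2&\le2\sqrt N\,\nrm{\mH}_\rc\,\big(F(\mL+\mH)-F(\mL)\big).\label{eq:EB}
\end{align}
\end{theorem}

By the optimality of $\mL$, we can fix a tensor
\begin{align}\label{eq:cert}
\mY^*\in\partial\nrm{\mL}_*\cap\partial\psi(\mS)\subseteq\bbox.
\end{align}

The robust PCA experiments of \cite{GK} minimize the $\ell_1$ loss over a ball of radius $\tau=0.75\nrm{\mL}_*$. For this formulation we obtain a spectral gap at every saddle point.

\begin{corollary}\label{cor:SC}
Let $0<\tau<\nrm{\mL}_*$ and let $(\mX,\mY)$ be any saddle point of $\min_{\nrm{\mX}_*\le\tau}\max_{\mY\in\bbox}\ip{\mY}{\mD-\mX}$. Let $\sigma_1\ge\sigma_2\ge\cdots$ list the singular values of all slices of $\mY$. Then $\ranka(\mX)\le\Lambda^2$, $\sigma_1\ge1$, and $\sigma_j\le1/2$ for $j\ge4\Lambda^2N$.
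\end{corollary}

For $N=1$ this is the generalized SC condition of \cite{GK}, with rank parameter $\lceil4\Lambda^2\rceil$ and a gap of at least $\sigma_1/2$. For $N>1$ it is the analogue in which average rank replaces tubal rank. Our convergence proofs do not use this corollary.

\subsection{Sharpness of a single row}\label{sec:row}

Inequality \eqref{eq:EB} is free of $n_1$ and $n_2$ only for errors that are spread out. This is unavoidable. If $\mH=\mH*\mQ$ is supported on one row, then $\mH^\perp=0$, and the directional derivative of $F$ at $\mL$ along $\mH$ is at most
\[
\ip{\mJ}{\mH}+\psi(\mH)\le\frac{2\Lambda}{\sqrt{n_1}}\nrm{\mH}_F.
\]
With full observations the dual set $\bbox$ has radius $\Lambda$. The ratio of this radius to the Euclidean sharpness constant, which governs the usual restart bounds, is therefore at least $\sqrt{n_1}/2$. We must show that the algorithms never produce such errors.

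The loss is separable over rows, but the nuclear norm is not. The next lemma substitutes for separability. It localizes the monotonicity of the subdifferential, $\ip{X-L}{G-J}\ge0$, to a single row.

\begin{lemma}[row-wise monotonicity]\label{lem:mono}
Let $L=U\Sigma V^\tc$ be a compact SVD of a complex matrix, and put $P=UU^\tc$, $Q=VV^\tc$, $J=UV^\tc$. Let $X$ be any matrix of the same size and let $G\in\partial\nrm{X}_*$. For a vector $e$, set $x=e^\tc(I-P)X$. Then for every $b\ge0$,
\[
\ip{x}{e^\tc(G-J)}\ \ge\ b\,\nrm{x(I-Q)}-\Big(\frac{b^2}{2}+3\nrm{Pe}^2\Big)\nrm{X-L}_F.
\]
\end{lemma}

The singular values of $L$ do not appear, and $X$ need not be close to $L$. This is what allows a cold start and an arbitrary condition number.

\begin{theorem}[row-wise sharpness]\label{thm:row}
Let $\mX$ be any tensor, let $\mG\in\partial\nrm{\mX}_*$, and let $x=((\mI-\mP)*\mX)^{[i]}$. Then
\[
\ip{\mG^{[i]}}{x}+\psi_i(\mS^{[i]}-x)-\psi_i(\mS^{[i]})\ \ge\ \frac{2\nrm{x}_F}{\sqrt{n_1N}}-\frac{C\Lambda^2}{n_1}\nrm{\mX-\mL}_F.
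\]
\end{theorem}

Here $x$ differs from the error $(\mX-\mL)^{[i]}$ by at most $\ell\nrm{\mX-\mL}_F/4$. So the theorem says that a row is pushed toward the truth once its error exceeds the root mean square row error by a factor $C\Lambda^2\sqrt N$.

\begin{proof}[Proof sketch of Theorem \ref{thm:row}]
By \eqref{eq:B}, the clean entries of the row outweigh the outliers, except along the component $x*(\mI-\mQ)$ outside the row space of $\mL$. Lemma \ref{lem:mono}, applied to each slice with $b$ of order $\ell$, pays for this component. The price is of order $\ell^2\nrm{\mX-\mL}_F$.
\end{proof}

\section{Low-Rank First-Order Methods from a Cold Start}\label{sec:alg}

Both methods below contain a sequence that moves by a subgradient of the loss and a subgradient of the TNN, evaluated at nearby points. The next lemma covers any such step. In it, $\mK$ and $\mK^+$ are the errors before and after the step.

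\begin{lemma}[errors stay spread out]\label{lem:step}
Let $\nu>0$ and $\mK^+=\mK+\nu(\mW-\mG)$, where $\mG\in\partial\nrm{\mX}_*$ and $\mW\in\partial\psi(\mS-\mK')$. Suppose that
\begin{gather*}
\nrm{\mX-\mL}_F\le5\Lambda\nu,\qquad\nrm{\mX-\mL-\mK^+}_\infty\le2\lambda\nu,\\
\min\{\nrm{\mK'-\mK}_\infty,\nrm{\mK'-\mK^+}_\infty\}\le2\lambda\nu.
\end{gather*}
Then, for an absolute constant $C_2\ge1$,
\begin{align}\label{eq:drift}
\nrm{\mK^+}_\rc^2+\frac{4\nu}{\sqrt N}\nrm{\mK^+}_\rc\le\nrm{\mK}_\rc^2+C_2\Lambda^4\nu^2.
\end{align}
\end{lemma}

The rates are expressed through
\begin{align}\label{eq:chi}
M:=\min\{C_2\Lambda^4\sqrt N,\ 5\Lambda\sqrt n\},\qquad \chi:=M\sqrt N=\min\{C_2\Lambda^4N,\ 5\Lambda\sqrt{nN}\}.
\end{align}
Both methods take an initial step size $\nu_0\ge\nrm{\mL}_F/\Lambda$. Overestimating it affects only a logarithm, and the iteration counts in the introduction take $\Lambda\nu_0$ of order $\nrm{\mL}_F$. A valid value can be read from the data, since $\nrm{\mL}_F\le\sqrt N F(\mL)\le\sqrt N F(0)=\sqrt N\psi(\mD)$. The projection $\Pi_\bbox$ is entrywise clipping.

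\subsection{The extragradient method}

\begin{algorithm}[h]
\caption{Restarted extragradient method}\label{alg:EG}
\begin{algorithmic}
\STATE \textbf{Input:} step size $\nu_0>0$, epoch length $T$. \quad\textbf{Initialization:} $\widehat{\mX}_0=0$
\FOR{$s=0,1,\ldots$}
\STATE $\nu=2^{-s}\nu_0$, \quad $\mX_0=\widehat{\mX}_s$, \quad $\mY_0=0$
\FOR{$t=0,\ldots,T-1$}
\STATE $\mZ_t=\prox_\nu(\mX_t+\nu\mY_t)$, \qquad $\mW_t=\Pi_\bbox[\mY_t+(\mD-\mX_t)/\nu]$
\STATE $\mX_{t+1}=\prox_\nu(\mX_t+\nu\mW_t)$, \qquad $\mY_{t+1}=\Pi_\bbox[\mY_t+(\mD-\mZ_t)/\nu]$
\ENDFOR
\STATE $\widehat{\mX}_{s+1}=\frac1T\sum_{t=0}^{T-1}\mZ_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We can now state our main result.

\begin{theorem}[global convergence of low-rank extragradient]\label{thm:EG}
Run Algorithm \ref{alg:EG} with $\nu_0\ge\nrm{\mL}_F/\Lambda$ and $T\ge8\chi$. Then, on the event of Lemma \ref{lem:prob},
\[
\nrm{\widehat{\mX}_s-\mL}_F\le2^{-s}\Lambda\nu_0\qquad\text{for all }s\ge0,
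\]
and every proximal step of the run returns a tensor of average rank at most $49\Lambda^2$. In particular, every iteration takes $O(m(\Lambda^2+\log N))$ time.
\end{theorem}

\begin{proof}[Proof sketch of Theorem \ref{thm:EG}]
Suppose an epoch starts within distance $\Lambda\nu$ of $\mL$. Since $\bbox$ has radius at most $\Lambda$, the iterates stay within $O(\Lambda\nu)$ of $\mL$. The subgradients in Lemma \ref{lem:cost} then have norm $O(\Lambda)$, which gives the rank bound. The averaged iterate has objective gap at most $\Lambda^2\nu/T$, and by Lemma \ref{lem:step} its error is at most $M\nu$ in the norm $\nrm{\cdot}_\rc$. By \eqref{eq:EB} the Frobenius bound is halved, so the argument repeats with step size $\nu/2$.
\end{proof}

\subsection{The alternating direction method of multipliers}

Algorithm \ref{alg:ADMM} is ADMM for the splitting $\mX+\mE=\mD$ with penalty $1/\nu_t$, also called the inexact augmented Lagrangian method \cite{LCM,Lu}. By Moreau's identity, its updates of $\mY$ and $\mE$ amount to the usual soft thresholding of the observed entries followed by the multiplier update. It uses neither averaging nor restarts.

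\begin{algorithm}[h]
\caption{ADMM with a geometrically increasing penalty}\label{alg:ADMM}
\begin{algorithmic}
\STATE \textbf{Input:} $\nu_0>0$, $\delta\in(0,1)$. \quad\textbf{Initialization:} $\mE_0=\mD$, \ $\mY_0=\lambda\,\mathrm{sign}(\mD)$
\FOR{$t=0,1,\ldots$}
\STATE $\mX_{t+1}=\prox_{\nu_t}(\mD-\mE_t+\nu_t\mY_t)$
\STATE $\mY_{t+1}=\Pi_\bbox[\mY_t+(\mD-\mX_{t+1})/\nu_t]$
\STATE $\mE_{t+1}=\mD-\mX_{t+1}-\nu_t(\mY_{t+1}-\mY_t)$
\STATE $\nu_{t+1}=(1-\delta)\nu_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[global convergence of low-rank ADMM]\label{thm:ADMM}
Run Algorithm \ref{alg:ADMM} with $\nu_0\ge\nrm{\mL}_F/\Lambda$ and $0<\delta\le(120\chi)^{-2}$. Then, on the event of Lemma \ref{lem:prob}, for all $t\ge0$,
\[
\nrm{\mX_{t+1}-\mL}_F\le5\Lambda\nu_0(1-\delta)^t\qquad\text{and}\qquad\ranka(\mX_{t+1})\le16\Lambda^2.
\]
\end{theorem}

\begin{proof}[Proof sketch of Theorem \ref{thm:ADMM}]
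We show that the usual ADMM potential, with the primal error measured in units of $\nu_t$, never exceeds $9\Lambda^2$. Reducing the step size inflates it by a factor of at most $(1-\delta)^{-2}$, and an iteration reduces it by the squared residual. If the residual is too small to offset the inflation, then the objective gap is small. The error is spread out by Lemma \ref{lem:step}, so \eqref{eq:EB} then forces the potential to be well below $9\Lambda^2$.
\end{proof}

\begin{remark}\label{rem:avg}
Suppose that the first two inequalities in Assumption \ref{as:inc} hold only on average over $k$, as in \cite{Lu}. Then Theorems \ref{thm:sharp}, \ref{thm:EG} and \ref{thm:ADMM} remain true with $M=5\Lambda\sqrt n$. Indeed, with this value of $M$ their proofs use incoherence only through \eqref{eq:inc1} and \eqref{eq:inc2} below.
\end{remark}

\appendix
\section*{Appendices}

\section{Proof omitted from Section \ref{sec:prelim}}

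\subsection{Proof of Lemma \ref{lem:cost}}
The inclusion is the optimality condition for the proximal step. A singular value $\sigma$ of a slice of $\mA$ becomes $\min\{\sigma/\nu,1\}$ in $\mG$. So each nonzero singular value of a slice of $\mX$ contributes $1/N$ to $\nrm{\mG}_F^2$, which proves the rank bound.

To compute $\mX$, apply the FFT in time $O(m(1+\log N))$. For one slice in each conjugate pair, compute the leading $1,2,4,\ldots$ singular triplets. Stop when the last computed value is at most $\nu$, or when all triplets have been computed. If the corresponding slice of $\mX$ has rank $r_k$, then finding and forming it costs $O(n_1n_2(r_k+1))$. Thresholding commutes with conjugation, so the other slice of the pair is obtained by conjugating, and the inverse FFT returns a real tensor. Finally, $\sum_kn_1n_2(r_k+1)=m(\ranka(\mX)+1)$. \qed

\section{Proofs omitted from Section \ref{sec:geometry}}

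We first collect the consequences of incoherence. Let $\mathbf{e}_a$ be the tensor, or row tensor, with a single unit entry at $a=(i,j,\ldots)$. Each slice of $\mathbf{e}_a$ has one nonzero entry, of modulus one. Since $\sqrt{\mu r}\le\gamma\Lambda/4$,
\begin{align}\label{eq:inc1}
\nrm{\mP*\mathbf{e}_a}_F\le\frac{\gamma\Lambda}{4\sqrt{n_1}},\qquad
\nrm{\mathbf{e}_a*\mQ}_F\le\frac{\gamma\Lambda}{4\sqrt{n_2}},\qquad
\nrm{\mJ}_\infty\le\frac{\gamma\lambda}{4}.
\end{align}
By the triangle inequality and $\Lambda/\sqrt{n_2}=\lambda\sqrt{n_1N}$, every row tensor $h$ satisfies
\begin{align}\label{eq:inc2}
\nrm{h*\mQ}_F\le\tfrac14\gamma\lambda\sqrt{n_1N}\,\nrm{h}_1.
\end{align}
Finally, using the assumption in each slice,
\begin{align}\label{eq:inc3}
\nrm{\bar P^{(k)}e_i}\le\ell/4\ \text{ for all }k,\qquad\text{so}\qquad\nrm{(\mP*\mH)^{[i]}}_F\le\tfrac14\ell\nrm{\mH}_F\ \text{ for all }\mH.
\end{align}

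\subsection{Proof of Lemma \ref{lem:prob}}
Let $\varphi_a(z)$ equal $0$, $|z|$, $-z$ or $z$ when $a$ is missing, clean, positive or negative, respectively. These random functions are independent, $1$-Lipschitz and positively homogeneous. They satisfy
\begin{align}\label{eq:phi}
\mathbf 1_{a\in\Omega}\big(|\mS_a-z|-|\mS_a|\big)\ge\varphi_a(z),\qquad\mathbb{E}\varphi_a(z)\ge\gamma|z|.
\end{align}

We treat \eqref{eq:A} and \eqref{eq:B} together. For \eqref{eq:A}, work in the space of all tensors, with $\Pi\mH=\mH-\mH^\perp$ and $b=1/(2\lambda)$. For \eqref{eq:B}, work in the space of row tensors indexed by the entries of row $i$, with $\Pi h=h*\mQ$ and $b=C_1\sqrt{n_2N}$. In both cases $\Pi$ is an orthogonal projection, and $\nrm{\Pi\mathbf{e}_a}_F\le\gamma\Lambda/(2\sqrt{\nmin})$ by \eqref{eq:inc1}. Define
\[
\mathcal U=\Big\{\mH:\tfrac\gamma4\nrm{\mH}_1+b\nrm{\mH-\Pi\mH}_*\le1\Big\},\qquad
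\Xi=\sup_{\mH\in\mathcal U}\Big|\sum_a\big(\varphi_a(\mH_a)-\mathbb{E}\varphi_a(\mH_a)\big)\Big|.
\]
If $\Xi\le1$, then homogeneity and \eqref{eq:phi} give $\sum_a\varphi_a(\mH_a)\ge\frac34\gamma\nrm{\mH}_1-b\nrm{\mH-\Pi\mH}_*$ for all $\mH$. Multiplying by $\lambda$ and using \eqref{eq:phi} again yields the desired inequality.

Let $q=\lceil12\log m\rceil$, and let $\mR$ have independent uniform $\pm1$ entries. Symmetrization \cite[Lemma 6.3]{LT} bounds the $L^q$ norm of $\Xi$ by twice that of $\sup_{\mathcal U}|\sum_a\mR_a\varphi_a(\mH_a)|$. The contraction principle \cite[Theorem 4.12]{LT}, applied conditionally on the types, removes the $1$-Lipschitz functions $\varphi_a$, which vanish at zero, at the cost of another factor $2$. Also,
\[
|\ip{\mR}{\mH}|\le\nrm{\Pi\mR}_\infty\nrm{\mH}_1+\nrm{\mR}_2\nrm{\mH-\Pi\mH}_*.
\]
Therefore
\begin{align}\label{eq:Lq}
(\mathbb{E}\Xi^q)^{1/q}\le\frac{16}{\gamma}\big(\mathbb{E}\nrm{\Pi\mR}_\infty^q\big)^{1/q}+\frac4b\big(\mathbb{E}\nrm{\mR}_2^q\big)^{1/q}.
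\end{align}

An entry of $\Pi\mR$ equals $\ip{\mR}{\Pi\mathbf{e}_a}$. By Khintchine's inequality its $L^q$ norm is at most $\sqrt q\nrm{\Pi\mathbf{e}_a}_F$. As $m^{1/q}\le2$, the first term of \eqref{eq:Lq} is at most $C\Lambda\sqrt{\log m/\nmin}\le Cc_0$.

The real part of a slice of $\mR$ has independent centered entries with sub-Gaussian norm at most $C\sqrt N$, and so does the imaginary part. A $p_1\times p_2$ matrix of this kind has spectral norm at most $C\sqrt N(\sqrt{p_1}+\sqrt{p_2}+u)$ with probability at least $1-2e^{-u^2}$ \cite[Theorem 4.4.5]{Ver}. We have $N^{1/q}\le2$, and $q\le C\nmin$ by \eqref{eq:Lambda} if $c_0\le1$. Thus $(\mathbb{E}\nrm{\mR}_2^q)^{1/q}$ is at most $C\sqrt{nN}$ in the first case and $C\sqrt{n_2N}$ in the second. The second term of \eqref{eq:Lq} is then at most $C\Lambda/\sqrt{\nmin}\le Cc_0$ or $C/C_1$, respectively.

Choose $c_0$ small and $C_1$ large, so that \eqref{eq:Lq} is at most $1/e$. Markov's inequality gives $\Pr(\Xi>1)\le e^{-q}\le m^{-12}$. A union bound over the $1+n_1+n_2\le m^2$ events completes the proof. \qed

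\subsection{Proof of Theorem \ref{thm:sharp}}
The subgradient inequality in each slice, followed by \eqref{eq:inc1}, gives
\[
\nrm{\mL+\mH}_*-\nrm{\mL}_*\ge\ip{\mJ}{\mH}+\nrm{\mH^\perp}_*\ge\nrm{\mH^\perp}_*-\tfrac14\gamma\lambda\nrm{\mH}_1.
\]
Adding \eqref{eq:A} proves \eqref{eq:sharp}, and hence uniqueness.

For \eqref{eq:EB}, start from $\nrm{\mH}_F^2\le\nrm{\mH*\mQ}_F^2+\nrm{\mP*\mH}_F^2+\nrm{\mH^\perp}_F^2$. By \eqref{eq:inc2},
\[
\nrm{\mH*\mQ}_F^2\le\sum_i\nrm{\mH^{[i]}}_F\nrm{\mH^{[i]}*\mQ}_F\le\tfrac14\gamma\lambda\sqrt N\nrm{\mH}_\rc\nrm{\mH}_1.
\]
The same bound holds for $\nrm{\mP*\mH}_F^2$, using columns. Moreover,
\[
\nrm{\mH^\perp}_F^2\le\nrm{\mH^\perp}_2\nrm{\mH^\perp}_*\le\sqrt N\nrm{\mH}_\rc\nrm{\mH^\perp}_*.
\]
Summing the three bounds and applying \eqref{eq:sharp} proves \eqref{eq:EB}. \qed

\subsection{Proof of Corollary \ref{cor:SC}}
At a saddle point, $\psi(\mD-\mX)=\ip{\mY}{\mD-\mX}$ and $\ip{\mY}{\mX}=\tau\sigma_1$. Since $F(\mX)\ge F(\mL)$ and $\psi(\mS)\ge\ip{\mY}{\mS}$,
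\[
\nrm{\mL}_*-\tau\le\psi(\mD-\mX)-\psi(\mS)\le\ip{\mY}{\mL-\mX}\le\sigma_1(\nrm{\mL}_*-\tau).
\]
Thus $\sigma_1\ge1$. Next, $j\sigma_j^2\le N\nrm{\mY}_F^2\le N\Lambda^2$, which gives the bound on $\sigma_j$. Finally, $\ip{\mY}{\mX}=\tau\sigma_1$ and $\nrm{\mX}_*\le\tau$ imply $\mY/\sigma_1\in\partial\nrm{\mX}_*$. Hence $\ranka(\mX)\le\nrm{\mY}_F^2/\sigma_1^2\le\Lambda^2$. \qed

\subsection{Proof of Lemma \ref{lem:mono}}
Let $H=X-L$ and $A=(XX^\tc)^{1/2}$. The description of the subdifferential gives
\[
XG^\tc=A,\qquad AG=X,\qquad G^\tc AG=G^\tc X=(X^\tc X)^{1/2}.
\]
Put $u=Pe$, $w=e-u$ and $v=J^\tc e$. Then $x=w^\tc X$ and $\nrm{v}=\nrm{u}$. By the Cauchy--Schwarz inequality for the positive semidefinite form $A$,
\begin{align}\label{eq:mono1}
\ip{x}{e^\tc(G-J)}=w^\tc Aw+\mathrm{Re}\,w^\tc A(u-Gv)\ge\tfrac12w^\tc Aw-\tfrac12\Theta(X),
\end{align}
where
\[
\Theta(X):=(u-Gv)^\tc A(u-Gv)=u^\tc(XX^\tc)^{1/2}u-2\,\mathrm{Re}\,u^\tc Xv+v^\tc(X^\tc X)^{1/2}v.
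\]

We first bound $\Theta(X)$, regarding the last expression as a function of $X$. With $c=U^\tc e$ we have $u=Uc$ and $v=Vc$, so $\Theta(L)=c^\tc\Sigma c-2c^\tc\Sigma c+c^\tc\Sigma c=0$. Let
\[
z=\begin{pmatrix}u\\v\end{pmatrix},\qquad X^\sharp=\begin{pmatrix}0&X\\X^\tc&0\end{pmatrix}.
\]
The matrix absolute value $|X^\sharp|$ is block diagonal, with blocks $(XX^\tc)^{1/2}$ and $(X^\tc X)^{1/2}$. Hence
\[
\Theta(X)=z^\tc(|X^\sharp|-X^\sharp)z=2z^\tc\,\Pi_+(-X^\sharp)\,z,
\]
where $\Pi_+$ is the projection onto the positive semidefinite cone. This projection is nonexpansive in the Frobenius norm, so
\begin{align}\label{eq:mono2}
\Theta(X)=\Theta(X)-\Theta(L)\le2\nrm{z}^2\nrm{H^\sharp}_F=4\sqrt2\,\nrm{u}^2\nrm{H}_F\le6\nrm{u}^2\nrm{H}_F.
\end{align}

Next, $x(I-Q)=(w^\tc A^{1/2})(A^{1/2}G(I-Q))$ and $X(I-Q)=H(I-Q)$. Therefore
\[
\nrm{x(I-Q)}^2\le w^\tc Aw\cdot\nrm{(I-Q)G^\tc X(I-Q)}_2\le w^\tc Aw\cdot\nrm{H}_F.
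\]
It follows that $b\nrm{x(I-Q)}\le\frac12w^\tc Aw+\frac12b^2\nrm{H}_F$. Combining this with \eqref{eq:mono1} and \eqref{eq:mono2} proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:row}}
Let $\mH=\mX-\mL$ and $x'=x*(\mI-\mQ)$. Apply Lemma \ref{lem:mono} to every slice, with $e=e_i$ and $b=(C_1+1)\ell$, and average over the slices. The TNN of a row tensor is the average Euclidean norm of its slices, and $\frac1N\sum_k\nrm{\bar H^{(k)}}_F\le\nrm{\mH}_F$. With \eqref{eq:inc3} we obtain
\[
\ip{x}{\mG^{[i]}-\mJ^{[i]}}\ge(C_1+1)\ell\nrm{x'}_*-C\ell^2\nrm{\mH}_F.
\]
Add \eqref{eq:B} with $h=x$, and use $\ip{x}{\mJ^{[i]}}\ge-\frac14\gamma\lambda\nrm{x}_1$. The left-hand side of the theorem is then at least
\[
\tfrac12\gamma\lambda\nrm{x}_1+\ell\nrm{x'}_*-C\ell^2\nrm{\mH}_F.
\]
By \eqref{eq:inc2}, the first term is at least $2\nrm{x*\mQ}_F/\sqrt{n_1N}$. Since $\Lambda\ge2$ and $\nrm{x'}_F\le\sqrt N\nrm{x'}_*$, the second is at least $2\nrm{x'}_F/\sqrt{n_1N}$. The claim follows from $x=x*\mQ+x'$ and $\ell^2=\Lambda^2/n_1$. \qed

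\section{Proofs omitted from Section \ref{sec:alg}}

Since $\psi$ is the support function of $\bbox$, for every $\mA$ and $\nu>0$,
\begin{align}\label{eq:proj}
\mW=\Pi_\bbox[\mA]\quad\Longrightarrow\quad\mW\in\partial\psi\big(\nu(\mA-\mW)\big).
\end{align}
We will also use that the initial error is spread out:
\begin{align}\label{eq:init}
\nrm{\mL}_\rc\le M\nu_0.
\end{align}
Indeed, $\nrm{\mL}_\rc\le\sqrt n\,\Lambda\nu_0$. Also, $\mL=\mP*\mL=\mL*\mQ$, so \eqref{eq:inc3} and its counterpart for columns give $\nrm{\mL}_\rc\le\Lambda^2\nu_0/4$.

\subsection{Proof of Lemma \ref{lem:step}}
Fix a row $i$. Write $y,y^+,y'$ for the $i$th rows of $\mK,\mK^+,\mK'$, and let $\Delta=y^+-y$. Let $x$ be as in Theorem \ref{thm:row}. Put $\beta=2/\sqrt{n_1N}$ and $\omega=\Lambda\nu\ell$, so that $\nu\beta\le\nu\ell\le\omega/4$.

With $\mH=\mX-\mL$ we have $x=\mH^{[i]}-(\mP*\mH)^{[i]}$. A row with entries bounded by $2\lambda\nu$ has Frobenius norm at most $2\nu\ell$. So the hypotheses and \eqref{eq:inc3} give
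\[
\nrm{y^+-x}_F\le2\nu\ell+\tfrac54\omega\le2\omega,\qquad\nrm{y'-x}_F\le\nrm{\Delta}_F+3\omega.
\]
Since $\psi$ is separable, $\mW^{[i]}\in\partial\psi_i(\mS^{[i]}-y')$, and so $\ip{\mW^{[i]}}{y'}\le\psi_i(\mS^{[i]})-\psi_i(\mS^{[i]}-y')$. Both $\ip{\mW^{[i]}}{\cdot}$ and $\psi_i$ are $\ell$-Lipschitz. Hence
\[
\ip{\mW^{[i]}}{x}\le\psi_i(\mS^{[i]})-\psi_i(\mS^{[i]}-x)+2\ell(\nrm{\Delta}_F+3\omega).
\]
Using $\Delta=\nu(\mW^{[i]}-\mG^{[i]})$ and Theorem \ref{thm:row}, we get
\begin{align*}
\ip{\Delta}{y^+}&=\nu\ip{\mW^{[i]}-\mG^{[i]}}{x}+\ip{\Delta}{y^+-x}\\
&\le-\nu\beta\nrm{x}_F+C\Lambda\nu^2\ell^2+2\nu\ell(\nrm{\Delta}_F+3\omega)+2\omega\nrm{\Delta}_F\\
&\le-\nu\beta\nrm{y^+}_F+C\omega^2+3\omega\nrm{\Delta}_F.
\end{align*}
Now $2\ip{\Delta}{y^+}=\nrm{y^+}_F^2-\nrm{y}_F^2+\nrm{\Delta}_F^2$ and $6\omega\nrm{\Delta}_F\le\nrm{\Delta}_F^2+9\omega^2$. Therefore
\[
\nrm{y^+}_F^2+2\nu\beta\nrm{y^+}_F\le\nrm{y}_F^2+C\omega^2.
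\]
Multiplying by $n_1$ shows that $\zeta=\sqrt{n_1}\nrm{y^+}_F$ satisfies
\[
\zeta^2+4\nu\zeta/\sqrt N\le\nrm{\mK}_\rc^2+C\Lambda^4\nu^2.
\]
The same holds for columns, with $n_2$ in place of $n_1$. Choosing the row or column that attains $\nrm{\mK^+}_\rc$ proves \eqref{eq:drift}. \qed

\subsection{Proof of Theorem \ref{thm:EG}}
We prove by induction on $s$ that, with $\nu=2^{-s}\nu_0$,
\begin{align}\label{eq:invEG}
\nrm{\widehat{\mX}_s-\mL}_F\le\Lambda\nu,\qquad\nrm{\widehat{\mX}_s-\mL}_\rc\le M\nu.
\end{align}
For $s=0$ this follows from the choice of $\nu_0$ and \eqref{eq:init}. Consider an epoch that starts from \eqref{eq:invEG}. Write $\mH_t=\mX_t-\mL$ and $\widehat{\mH}=\widehat{\mX}_{s+1}-\mL$.

\paragraph{The basic inequality.}
Apply the three-point inequality of the proximal step to $\mX_{t+1}$ with comparison point $\mL$, and to $\mZ_t$ with comparison point $\mX_{t+1}$. Their sum is
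\begin{align*}
2\nu\big(\nrm{\mZ_t}_*-\nrm{\mL}_*-\ip{\mW_t}{\mZ_t-\mL}\big)&\le\nrm{\mH_t}_F^2-\nrm{\mH_{t+1}}_F^2-\nrm{\mZ_t-\mX_t}_F^2\\
&\quad-\nrm{\mZ_t-\mX_{t+1}}_F^2+2\nu\ip{\mY_t-\mW_t}{\mZ_t-\mX_{t+1}}.
\end{align*}
The second line is at most $\nu^2\nrm{\mY_t-\mW_t}_F^2$. For any $\mY\in\bbox$, the two projections give in the same way
\begin{align*}
2\nu\ip{\mD-\mZ_t}{\mY-\mW_t}&\le\nu^2\big(\nrm{\mY_t-\mY}_F^2-\nrm{\mY_{t+1}-\mY}_F^2-\nrm{\mW_t-\mY_t}_F^2\big)\\
&\quad-\nu^2\nrm{\mW_t-\mY_{t+1}}_F^2+2\nu\ip{\mZ_t-\mX_t}{\mW_t-\mY_{t+1}},
\end{align*}
and here the second line is at most $\nrm{\mZ_t-\mX_t}_F^2$. Put $\Gamma_t(\mY)=\nrm{\mH_t}_F^2+\nu^2\nrm{\mY_t-\mY}_F^2$. Adding the two inequalities and using $\ip{\mW_t}{\mS}\le\psi(\mS)$ yields
\begin{align}\label{eq:basic}
2\nu\big(\nrm{\mZ_t}_*+\ip{\mY}{\mD-\mZ_t}-F(\mL)\big)\le\Gamma_t(\mY)-\Gamma_{t+1}(\mY).
\end{align}
Note that $\Gamma_0(\mY)\le2\Lambda^2\nu^2$. Summing over $t$, using convexity, and maximizing over $\mY\in\bbox$ gives
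\begin{align}\label{eq:gapEG}
F(\widehat{\mX}_{s+1})-F(\mL)\le\Lambda^2\nu/T.
\end{align}

\paragraph{The rank.}
For $\mY=\mY^*$ the left-hand side of \eqref{eq:basic} is nonnegative by \eqref{eq:cert}. Thus $\Gamma_t(\mY^*)$ is nonincreasing, and $\nrm{\mH_t}_F\le2\Lambda\nu$ for all $t\le T$. The proximal map is nonexpansive, so $\nrm{\mZ_t-\mX_{t+1}}_F\le\nu\nrm{\mY_t-\mW_t}_F\le2\Lambda\nu$. Hence $\nrm{\mZ_t-\mL}_F\le4\Lambda\nu$. The subgradients associated with the two proximal steps are
\[
\mY_t+(\mX_t-\mZ_t)/\nu\qquad\text{and}\qquad\mW_t+(\mX_t-\mX_{t+1})/\nu.
\]
Both have Frobenius norm at most $7\Lambda$. Lemma \ref{lem:cost} gives the bounds on the rank and the running time in this epoch.

\paragraph{The rows and columns.}
If $M=5\Lambda\sqrt n$, then $\nrm{\widehat{\mH}}_\rc\le4\Lambda\nu\sqrt n\le M\nu$. Suppose now that $M=C_2\Lambda^4\sqrt N$. By \eqref{eq:proj}, Lemma \ref{lem:step} applies with
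\[
\mK=\mH_t,\quad\mK^+=\mH_{t+1},\quad\mX=\mX_{t+1},\quad\mW=\mW_t,\quad\mK'=\mH_t+\nu(\mW_t-\mY_t).
\]
Summing \eqref{eq:drift} over the epoch gives
\begin{align}\label{eq:sumrc}
\sum_{t=1}^T\nrm{\mH_t}_\rc\le\frac{\sqrt N}{4\nu}\big(M^2\nu^2+TC_2\Lambda^4\nu^2\big)=\frac{M\nu(\chi+T)}{4}.
\end{align}
We transfer this to $\mZ_t$. Each slice of $\mZ_t$ is the corresponding slice of $\mX_t+\nu\mY_t$ multiplied on the right by a contraction. Since $(\mI-\mP)*\mL=0$, this implies
\[
\nrm{((\mI-\mP)*(\mZ_t-\mL))^{[i]}}_F\le\nrm{((\mI-\mP)*(\mH_t+\nu\mY_t))^{[i]}}_F.
\]
By \eqref{eq:inc3}, $\nrm{(\mZ_t-\mL)^{[i]}}_F\le\nrm{\mH_t^{[i]}}_F+\nu\ell+\frac14\ell(4\Lambda\nu+3\Lambda\nu)$. Together with the same argument for columns, we get $\nrm{\mZ_t-\mL}_\rc\le\nrm{\mH_t}_\rc+2\Lambda^2\nu$. Now $2\Lambda^2\le M/8$ and $T\ge8\chi\ge32$. So \eqref{eq:invEG} and \eqref{eq:sumrc} give
\begin{align}\label{eq:half}
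\nrm{\widehat{\mH}}_\rc\le M\nu\Big(\frac1T+\frac{\chi}{4T}+\frac14+\frac18\Big)\le\frac{M\nu}{2}.
\end{align}

\paragraph{Conclusion.}
For either value of $M$ we have $\nrm{\widehat{\mH}}_\rc\le M\nu$. By \eqref{eq:EB} and \eqref{eq:gapEG},
\[
\nrm{\widehat{\mH}}_F^2\le2\chi\Lambda^2\nu^2/T\le\Lambda^2\nu^2/4.
\]
This is the first inequality of \eqref{eq:invEG} for $s+1$. The second is \eqref{eq:half} when $M=C_2\Lambda^4\sqrt N$, and follows from the first when $M=5\Lambda\sqrt n$. \qed

\subsection{Proof of Theorem \ref{thm:ADMM}}
By the initialization and \eqref{eq:proj}, $\mY_t\in\partial\psi(\mE_t)$ for all $t\ge0$. Put
\[
\mK_t=\mS-\mE_t,\qquad\Phi_t=\nrm{\mK_t}_F^2/\nu_t^2+\nrm{\mY_t-\mY^*}_F^2.
\]
We prove by induction that
\begin{align}\label{eq:invADMM}
\Phi_t\le9\Lambda^2,\qquad\nrm{\mK_t}_\rc\le M\nu_t.
\end{align}
For $t=0$ we have $\mK_0=-\mL$, so $\Phi_0\le5\Lambda^2$, and \eqref{eq:init} gives the second bound.

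Assume \eqref{eq:invADMM} for some $t$. Write $\nu=\nu_t$, $\Delta_K=\mK_{t+1}-\mK_t$, $\Delta_Y=\mY_{t+1}-\mY_t$ and $\mH=\mX_{t+1}-\mL$. Let $\mG\in\partial\nrm{\mX_{t+1}}_*$ be the subgradient from Lemma \ref{lem:cost}. The updates give
\begin{align}\label{eq:ids}
\Delta_K=\nu(\mY_{t+1}-\mG),\qquad\mH=\mK_{t+1}-\nu\Delta_Y.
\end{align}

\paragraph{The basic inequality and the rank.}
By \eqref{eq:cert}, \eqref{eq:ids} and the monotonicity of $\partial\nrm{\cdot}_*$,
\begin{align*}
0\le\nu\ip{\mG-\mY^*}{\mH}&=\nu\ip{\mY_{t+1}-\mY^*}{\mK_{t+1}}+\nu\ip{\Delta_K}{\Delta_Y}\\
&\quad-\nu^2\ip{\mY_{t+1}-\mY^*}{\Delta_Y}-\ip{\Delta_K}{\mK_{t+1}}.
\end{align*}
The two terms in the first line are nonpositive by the monotonicity of $\partial\psi$. Setting $R^2=\nrm{\Delta_K}_F^2/\nu^2+\nrm{\Delta_Y}_F^2$ with $R\ge0$, we obtain
\begin{align}\label{eq:fejer}
\Phi':=\nrm{\mK_{t+1}}_F^2/\nu^2+\nrm{\mY_{t+1}-\mY^*}_F^2\le\Phi_t-R^2.
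\end{align}
Thus $\nrm{\mK_{t+1}}_F\le3\Lambda\nu$ and $R\le3\Lambda$. By \eqref{eq:ids}, $\nrm{\mH}_F\le5\Lambda\nu$ and $\nrm{\mG}_F\le4\Lambda$. With Lemma \ref{lem:cost}, these are the two claims of the theorem for $\mX_{t+1}$. It remains to prove \eqref{eq:invADMM} for $t+1$.

\paragraph{The rows and columns.}
If $M=5\Lambda\sqrt n$, then $\nrm{\mK_{t+1}}_\rc\le3\Lambda\nu\sqrt n\le M\nu$. Suppose that $M=C_2\Lambda^4\sqrt N$. By \eqref{eq:ids}, Lemma \ref{lem:step} applies with $\mK=\mK_t$, $\mK^+=\mK'=\mK_{t+1}$, $\mX=\mX_{t+1}$ and $\mW=\mY_{t+1}$. So $\zeta=\nrm{\mK_{t+1}}_\rc/\nu$ satisfies
\[
\zeta^2+4\zeta/\sqrt N\le M^2+M/\sqrt N.
\]
If $\zeta>(1-\delta)M$, the left-hand side exceeds $M^2-2\delta M^2+2M/\sqrt N$. Since $2\delta\chi\le1$, this is at least the right-hand side, a contradiction. Hence
\begin{align}\label{eq:rcADMM}
\nrm{\mK_{t+1}}_\rc\le(1-\delta)M\nu=M\nu_{t+1}.
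\end{align}
For either value of $M$, \eqref{eq:ids} now gives $\nrm{\mH}_\rc\le M\nu+2\Lambda\nu\le2M\nu$.

\paragraph{The objective gap.}
We have $\nrm{\mX_{t+1}}_*-\nrm{\mL}_*\le\ip{\mG}{\mH}$ and $\psi(\mE_{t+1})-\psi(\mS)\le-\ip{\mY_{t+1}}{\mK_{t+1}}$. Also, $\psi(\mD-\mX_{t+1})\le\psi(\mE_{t+1})+\Lambda\nu\nrm{\Delta_Y}_F$. Adding these and using \eqref{eq:ids},
\[
F(\mX_{t+1})-F(\mL)\le\ip{\mG-\mY_{t+1}}{\mH}+2\Lambda\nu\nrm{\Delta_Y}_F\le7\Lambda\nu R.
\]
The error bound \eqref{eq:EB} therefore yields
\begin{align}\label{eq:HR}
\nrm{\mH}_F^2\le28\chi\Lambda\nu^2R.
\end{align}

\paragraph{Conclusion.}
Suppose that $\Phi'>9\Lambda^2(1-\delta)^2$. Since $\delta\le1/18$, we then have $\Phi'>8\Lambda^2$, and \eqref{eq:fejer} gives $R<\Lambda\sqrt{18\delta}\le\Lambda$. As $\nrm{\mY_{t+1}-\mY^*}_F\le2\Lambda$, it follows that $\nrm{\mK_{t+1}}_F>2\Lambda\nu$. By \eqref{eq:ids}, $\nrm{\mH}_F>2\Lambda\nu-\nu R>\Lambda\nu$. Then \eqref{eq:HR} gives
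\[
1<28\chi\sqrt{18\delta}<120\chi\sqrt\delta\le1,
\]
which is impossible. Hence $\Phi_{t+1}\le\Phi'/(1-\delta)^2\le9\Lambda^2$. This is the first inequality of \eqref{eq:invADMM} for $t+1$. The second is \eqref{eq:rcADMM} when $M=C_2\Lambda^4\sqrt N$, and follows from the first when $M=5\Lambda\sqrt n$. \qed

\begin{thebibliography}{99}\small

\bibitem{ANW} A. Agarwal, S. Negahban and M. J. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. \textit{Annals of Statistics}, 40(5), 2012.

\bibitem{AHLL} D. Applegate, O. Hinder, H. Lu and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. \textit{Mathematical Programming}, 201, 2023.

\bibitem{Boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. \textit{Foundations and Trends in Machine Learning}, 3(1), 2011.

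\bibitem{CHQW} H. Cai, L. Huang, J. Qin and C. Wu. Robust low-tubal-rank tensor completion under cross-concentrated sampling. arXiv:2608.03928, 2026.

\bibitem{CLL} Z. Cai, L. Lai and T. Li. Global convergence of the subgradient method for robust signal recovery. arXiv:2601.10062, 2026.

\bibitem{CLMW} E. J. Cand\`es, X. Li, Y. Ma and J. Wright. Robust principal component analysis? \textit{Journal of the ACM}, 58(3), 2011.

\bibitem{CJSC} Y. Chen, A. Jalali, S. Sanghavi and C. Caramanis. Low-rank matrix recovery from errors and erasures. \textit{IEEE Transactions on Information Theory}, 59(7), 2013.

\bibitem{DW} L. Ding and A. L. Wang. Sharpness and well-conditioning of nonsmooth convex formulations in statistical signal recovery. arXiv preprint, 2023.

\bibitem{EG} A. Elsener and S. van de Geer. Robust low-rank matrix estimation. \textit{Annals of Statistics}, 46(6B), 2018.

\bibitem{Gan} A. Ganesh, J. Wright, X. Li, E. J. Cand\`es and Y. Ma. Dense error correction for low-rank matrices via principal component pursuit. In \textit{ISIT}, 2010.

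\bibitem{GK21} D. Garber and A. Kaplan. Low-rank extragradient method for nonsmooth and low-rank matrix optimization problems. In \textit{NeurIPS}, 2021.

\bibitem{GK} D. Garber and A. Kaplan. Efficiency of first-order methods for low-rank tensor recovery with the tensor nuclear norm under strict complementarity. arXiv:2308.01677, 2023.

\bibitem{Gof} J.-L. Goffin. On convergence rates of subgradient optimization methods. \textit{Mathematical Programming}, 13, 1977.

\bibitem{GLM} P. Gong, L. Lai and J. Ma. Certifying optimality in nonconvex robust PCA. arXiv:2601.21333, 2026.

\bibitem{KM} M. E. Kilmer and C. D. Martin. Factorization strategies for third-order tensors. \textit{Linear Algebra and its Applications}, 435(3), 2011.

\bibitem{LT} M. Ledoux and M. Talagrand. \textit{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LCM} Z. Lin, M. Chen and Y. Ma. The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices. arXiv:1009.5055, 2010.

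\bibitem{Lu} C. Lu, J. Feng, Y. Chen, W. Liu, Z. Lin and S. Yan. Tensor robust principal component analysis with a new tensor nuclear norm. \textit{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 42(4), 2020.

\bibitem{MWCC} C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation: gradient descent converges linearly for phase retrieval, matrix completion, and blind deconvolution. \textit{Foundations of Computational Mathematics}, 20, 2020.

\bibitem{MTJ} L. Mackey, A. Talwalkar and M. I. Jordan. Distributed matrix completion and robust factorization. \textit{Journal of Machine Learning Research}, 16, 2015.

\bibitem{McRae} A. D. McRae. Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms. arXiv:2404.12828, 2024.

\bibitem{Nem} A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \textit{SIAM Journal on Optimization}, 15(1), 2004.

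\bibitem{Net} P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain. Non-convex robust PCA. In \textit{NeurIPS}, 2014.

\bibitem{Qiu} H. Qiu, Y. Wang, S. Tang, D. Meng and Q. Yao. Fast and provable nonconvex tensor RPCA. In \textit{ICML}, 2022.

\bibitem{RA} M. Rahmani and G. K. Atia. High dimensional low rank plus sparse matrix decomposition. \textit{IEEE Transactions on Signal Processing}, 65(8), 2017.

\bibitem{Ver} R. Vershynin. \textit{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Yi} X. Yi, D. Park, Y. Chen and C. Caramanis. Fast algorithms for robust PCA via gradient descent. In \textit{NeurIPS}, 2016.

\end{thebibliography}
\end{document}
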